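# Age of Information in Dense Wireless Networks: A Square-Root Law in the Amount of Channel Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how the age of information (AoI) in a dense Poisson bipolar network depends on what the nodes know about the fading. Links of length $r$ have density $\lambda$ in a unit square. The fading is Rayleigh and is redrawn in every slot, and the nodes may use any form of coding, relaying and cooperation. In each slot they receive an arbitrary report on the fading of that slot, carrying on average at most $B\ge1$ bits per link. For $b$-bit packets arriving at rate $\xi$, and under mild range conditions on the parameters, we prove that every scheme has network average AoI at least $1/\xi+b\sqrt{\lambda r^2/B}$, up to a polylogarithmic factor. A cooperative scheme attains this value up to a polylogarithmic factor when $B\le(\lambda r^2)^{1/3}$. It does so up to a factor $\lambda^{o(1)}$ for all $B\le\lambda r^2$ when $b\ge\sqrt{\lambda r^2B}$. For fixed $r$, the throughput capacity is therefore the square root of the total report rate, up to $\lambda^{o(1)}$, as that rate grows from order $\lambda$ to order $\lambda^2$. For reports that describe many slots jointly we prove a weaker cube-root bound. It still shows that nearly linear throughput needs $\lambda^{2-o(1)}$ bits of channel knowledge per slot.

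## I. Introduction

The AoI measures how old the newest update at a destination is [1]. When many links share a band, it is governed by interference. Yang, Arafa, Quek and Poor [2] quantified this for a Poisson bipolar network with fading, path loss, Bernoulli arrivals and ALOHA. Under a mean-field approximation, they found that faster updating can raise the AoI once the deployment is dense. Later work optimized the arrival and access rates [3]. However, the expression in [2] grows at least linearly with the density for every choice of these rates (see Section IV). This raises the question of how much of the loss is due to the protocol, and how much to the channel.

For throughput, two regimes are classical. Multihop relaying carries about $\sqrt\lambda$ bits per slot among $\lambda$ nodes [4]. Distributed multiple-input multiple-output (MIMO) transmission does better [5], and hierarchical cooperation reaches $\lambda^{1-o(1)}$ when all fading coefficients are known everywhere [6]. In a phase fading model, two bits per coefficient suffice [7], but that is still of order $\lambda^2$ bits of channel state information (CSI) whenever the fading changes. The schemes in [8], [9] have delay comparable to their throughput, so they do not yield an AoI below order $\sqrt\lambda$. Smaller ages are obtained in [10], in a packet-level model with random delivery times and aggregated packets. On the converse side, noncoherent capacity bounds [11], [12] cover nodes that are given no CSI, and finite-rate feedback has been analyzed for particular precoders [13]. These results do not say what an arbitrary scheme can do with an arbitrary, cleverly compressed description of the fading.

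In this paper we answer that question for descriptions made slot by slot. We keep the geometry, channel and arrivals of [2], in a finite window, and remove all restrictions on the protocol. The main contribution is a converse: with $B$ bits of CSI per link and slot, the AoI is at least $1/\xi+b\sqrt{\lambda r^2/B}$ up to logarithms. We match this bound when $B\le(\lambda r^2)^{1/3}$, and for all $B\le \lambda r^2$ when packets are long. As a by-product we obtain the capacity exponent at every CSI level between the regimes of [4] and [6].

The converse runs many copies of one slot on a single report. This spreads the cost of the report over the copies and leaves a noncoherent channel. A similar multi-instance device removes advice in cryptographic lower bounds [14]. Here the right number of copies depends on the distance between nodes, so we arrange the copies in a tree. We then show that a report cannot serve many parallel cuts at once. We also borrow the multipole expansion of [15] and the averaging over cuts used in [16]. The matching scheme combines distributed MIMO with the standard mesh algorithm for matrix–vector products [17] and with the recursion of [9, Sec. IV].

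## II. System Model

### A. Spatial Configuration and Physical Layer

The destinations $v_1,\dots,v_N$ form a Poisson process of density $\lambda$ in $[0,1]^2$. The source $u_i$ of link $i$ lies at distance $r\le1$ from $v_i$, in an independent uniform direction. The topology $\Phi$ is static and known to all $2N$ nodes. Except in Lemma 1, all probabilities are conditional on $\Phi$. We write
$$n=\lambda r^2,$$
which is the order of the number of links within one link length of a given link.

A slot consists of a fixed number $L$ of channel uses. Every node may transmit and receive. In slot $t$, node $u$ sends $X_u(t)\in\mathbb C^L$ with $\|X_u(t)\|^2\le P$, and node $v$ receives
$$Y_v(t)=\sum_{u\ne v}\sqrt{\ell_{vu}}\,H_{vu}(t)X_u(t)+Z_v(t).\tag{1}$$
Here $\ell_{vu}=\|u-v\|^{-\alpha}$ with $\alpha>2$. The coefficients $H_{vu}(t)\sim\mathcal{CN}(0,1)$ and the noises $Z_v(t)\sim\mathcal{CN}(0,\sigma^2I)$, $\sigma>0$, are all independent. A superscript $T$ collects slots $1,\dots,T$.

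### B. Temporal Configuration, Channel Knowledge and Protocols

In each slot $t$, source $i$ generates a packet with probability $\xi$. Its payload $W_{i,t}$ is uniform on $\{0,1\}^b$. We define $W_{i,t}$ for every $t$, whether or not it is used. Let $\Omega$ consist of all arrival times and a random seed shared by the nodes. Payloads, arrivals, seed, fading and noise are mutually independent.

At the start of slot $t$, all nodes receive a *report* $S_t$ at no cost.

**Definition 1.** *A CSI process with budget $B$ is any sequence $(S_t)$ such that, given $\Omega$, the reports and the fading are jointly independent of the payloads and the noise, and*
$$\limsup_{T\to\infty}\frac1T I(S^T;H^T\mid\Omega)\le\lambda B.\tag{2}$$
*It is called slotwise if, given $\Omega$, the pairs $(H(t),S_t)$ are independent over $t$.*

Slotwise CSI includes every vector quantizer of the whole matrix $H(t)$, noisy estimates of it, and quantized lists of the strongest interferers. General CSI may also mix different slots and look into the future.

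A *scheme* chooses a CSI process. It lets $X_u(t)$ be any function of the seed, $S^t$, $Y_u^{t-1}$, and the packets generated at $u$ so far. Acknowledgments, if used, travel over the channel (1).

### C. Age of Information

At the end of slot $t$, destination $i$ outputs a time stamp $G_i(t)\in\{0,\dots,t\}$ and a payload $\hat W_i(t)$. The output is *correct* if $G_i(t)=0$, or if source $i$ generated a packet in slot $G_i(t)$ with payload $\hat W_i(t)$. A scheme is *reliable* if every output is correct with probability at least $7/8$.

**Definition 2.** *The age of link $i$ is $\Delta_i(t)=t-G_i(t)+1$, and the network average AoI is*
$$\bar\Delta=\limsup_{T\to\infty}\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\mathbb E[\Delta_i(t)].$$
*We write $\Delta^\star(B)$ for its infimum over reliable schemes with slotwise CSI of budget $B$.*

Throughout, $\lambda$ is sufficiently large, and the other parameters may vary with it subject to
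$$n\ge\log^3\lambda,\qquad \xi\ge1/\lambda,\qquad 1\le b\le\lambda^2,\qquad 1\le B\le n.\tag{3}$$
The symbol $\log$ denotes the base-two logarithm. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $\alpha,L,P,\sigma$. All $o(1)$ terms are uniform over (3).

## III. Analysis

We first turn a small age into a large flow of information across straight cuts. We then bound that flow in terms of $B$ and construct a matching scheme. The longer proofs are in the Appendix.

### A. Preliminaries

*1) Regular topologies:* Let $g$ be the largest power of two with $g^2\le\lambda/(10\ln\lambda)$, and divide the unit square into $g\times g$ equal *cells*. Call link $i$ *rightward* if the abscissa of $v_i$ exceeds that of $u_i$ by at least $r/2$.

**Lemma 1.** *With probability $1-o(1)$, the topology is regular, meaning that:*

1. *$\lambda/2\le N\le2\lambda$, and at least $\lambda/4$ links are rightward;*
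2. *all distances between nodes are at least $\lambda^{-2}$;*
3. *every cell contains between $1$ and $80\ln\lambda$ destinations.*

*Proof:* The counts in the first item are Poisson with means $\lambda$ and $\lambda/3$. The expected number of pairs violating the second item is $O(\lambda^{-2})$. A cell count is Poisson with mean in $[10\ln\lambda,40\ln\lambda]$, so it violates the third item with probability $O(\lambda^{-3})$. There are at most $\lambda$ cells. ∎

From now on $\Phi$ is regular.

*2) Information across a cut:* For $z\in[-1,3]$, let $\mathcal L$ be the set of nodes with abscissa less than $z$, and $\mathcal R$ the set of the other nodes. A pair $(u,v)\in\mathcal L\times\mathcal R$ is *crossing*, and its coefficient is $H_{vu}$. Let $H_{\mathcal R}$ collect the coefficients with both ends in $\mathcal R$. Let $W_{\mathcal L},W_{\mathcal R}$ be the payloads of the first $T$ slots on the two sides. Define
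$$I_T(z)=I\big(W_{\mathcal L};\,Y_{\mathcal R}^T,W_{\mathcal R},S^T,H_{\mathcal R}^T\mid\Omega\big),\qquad \mathcal I_T=\frac1T\int_{-1}^3I_T(z)\,dz.$$

**Lemma 2.** *Every reliable scheme satisfies $\bar\Delta\ge3/(16\xi)$. If $\bar\Delta<\infty$, then $\mathcal I_T\ge c\lambda rb/\bar\Delta$ for all large $T$.*

*Proof:* See Appendix A. ∎

*3) Distance levels:* Divide $[-1,3)^2$ into half-open *level-$j$ squares* of side $s_j=4\cdot2^{-j}$. Two squares *touch* if their closures meet. The *level* of a pair of nodes is the least $j$ for which their level-$j$ squares do not touch. By regularity, all levels lie in $\{1,\dots,J\}$ with $J=\lceil2\log\lambda\rceil+4$.

We use two consequences of this definition. Whether a pair has level $j$ depends only on its two level-$j$ squares. Also, the abscissae of a level-$j$ pair differ by less than $4s_j$.

### B. Information Flow under Limited Channel Knowledge

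Fix a cut and powers of two $2\lambda\ge k=k_1\ge k_2\ge\dots\ge k_J\ge1$. Take $k$ copies of one slot. For each $j$, divide them into consecutive *level-$j$ groups* of $k_j$ copies. These partitions are nested.

The *reference channel* consists of $k$ copies of the channel from $\mathcal L$ to $\mathcal R$, with independent noise. A crossing pair of level $j$ has one $\mathcal{CN}(0,1)$ coefficient for each level-$j$ group, shared by the copies in that group. All these coefficients are independent. Let $f(\mathbf y|\mathbf x)$ be the output density, averaged over the fading.

**Lemma 3.** *Let $\mathcal A\subseteq\mathcal L$. Let $N_j(z)$ be the number of level-$j$ squares containing a node of $\mathcal L\setminus\mathcal A$ that belongs to a crossing pair of level $j$. There is a probability density $\psi$ such that $f(\mathbf y|\mathbf x)\le2^\Lambda\psi(\mathbf y)$ for all $\mathbf y$ and all $\mathbf x$ obeying the power constraint, where*
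$$\Lambda=1+Ck\log^3\lambda\,\Big(|\mathcal A|+\sum_jN_j(z)k_j\Big).\tag{4}$$

*Proof:* See Appendix B. ∎

Next we account for the report. Fix the value of $\Omega$. Let $\mathcal F_j(z)$ be the set of pairs that have level less than $j$ or have both ends in $\mathcal R$, and put
$$\varphi_{t,j}(z)=I\big(S_t;H_{\mathcal F_j(z)}(t)\big),\qquad z\in\mathbb R.$$
This function is nonincreasing in $z$, with values in $[0,I(S_t;H(t))]$.

**Lemma 4.** *For slotwise CSI and a fixed value of $\Omega$, with $\mathcal A=\emptyset$,*
$$I_T(z)\le\sum_{t=1}^T\sum_{j=1}^J\frac{\varphi_{t,j}(z-4s_j)-\varphi_{t,j}(z)}{k_j}+\frac{T\Lambda}{k}.\tag{5}$$

*Proof:* See Appendix C. ∎

The report enters (5) only through increments of monotone functions. These increments are small for most cuts, which leads to the central estimate.

**Theorem 1.** *Suppose that $I(S^T;H^T\mid\Omega)\le2\lambda BT$. Every scheme with slotwise CSI satisfies*
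$$\mathcal I_T\le C\sqrt{\lambda B}\,\log^4\lambda.\tag{6}$$
*Every scheme with general CSI satisfies*
$$\mathcal I_T\le C(\lambda^2B)^{1/3}\log^3\lambda.\tag{7}$$
*Both bounds remain valid if the payloads are replaced by independent messages known to their sources from the start.*

*Proof:* See Appendix D. ∎

### C. A Cooperative Update Scheme

A *word* is a string of $\lceil C_0\log\lambda\rceil$ bits, where $C_0$ is a large constant. A *session of size $m$* consists of at most $m$ transmitting nodes and exactly $m$ other nodes, called listeners.

**Lemma 5.** *Consider simultaneous sessions of size $m$. Suppose that the nodes of each lie within distance $d\le2$ of its center, and that the centers are distinct points of a square lattice of spacing at least $4d$. Then every transmitter can send one word in $O(\log^2\lambda)$ slots, in the following sense.*

1. *In each slot, every listener stores a one-word sample of its received signal.*
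2. *The report gives a vector of $m$ weights for each active transmitter. It is a function of the current fading and has $O(m^2\log\lambda)$ bits per session.*
3. *Each bit is determined, with error probability at most $\lambda^{-10}$, by $O(\log\lambda)$ inner products. Each of them pairs a weight vector with the session's samples from the same slot, and all its partial sums fit in a word.*

*Proof:* See Appendix E. ∎

The budget allows one session of size about $\sqrt{nB}$ per area $r^2$. It remains to evaluate the inner products quickly, although the samples are held by different nodes.

**Theorem 2.** *There are reliable half-duplex schemes with slotwise CSI of budget $B$ such that*
$$\bar\Delta\le\frac2\xi+Cb\sqrt{\frac nB}\,\log^5\lambda\qquad\text{if }B\le n^{1/3},\tag{8}$$
$$\bar\Delta\le\frac2\xi+b\sqrt{\frac nB}\,\lambda^{o(1)}\qquad\text{if }b\ge\sqrt{nB}.\tag{9}$$
*Each of their outputs is incorrect with probability $O(\lambda^{-5})$.*

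*Proof:* See Appendix F. ∎

### D. Network Average AoI

**Theorem 3.** *Assume (3). With probability $1-o(1)$ over the topology,*
$$\Delta^\star(B)\ge c\left(\frac1\xi+\frac{b}{\log^4\lambda}\sqrt{\frac{\lambda r^2}{B}}\right).\tag{10}$$
*If $B\le n^{1/3}$ or $b\ge\sqrt{nB}$, then*
$$\Delta^\star(B)=\left(\frac1\xi+b\sqrt{\frac{\lambda r^2}{B}}\right)\lambda^{o(1)},\tag{11}$$
*and in the first case the factor $\lambda^{o(1)}$ lies between $c\log^{-4}\lambda$ and $C\log^5\lambda$. With general CSI of budget $B$, every reliable scheme satisfies*
$$\bar\Delta\ge c\left(\frac1\xi+\frac{br}{\log^3\lambda}\Big(\frac\lambda B\Big)^{1/3}\right).\tag{12}$$

*Proof:* By (2), the hypothesis of Theorem 1 holds for all large $T$. Combining Lemma 2 with (6) gives (10), and combining it with (7) gives (12). Theorem 2 and (10) give (11). ∎

Define the *throughput capacity* as $N$ times the supremum of the rates, in bits per slot, that all links can sustain together. Here the error probability must vanish as the block length $T$ grows, and the CSI obeys $I(S^T;H^T\mid\Omega)\le\lambda BT$.

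**Corollary 1.** *Let $n\ge\log^3\lambda$ and $1\le B\le n$. On regular topologies, the throughput capacity with slotwise CSI is $r^{-1}\sqrt{\lambda B}\,\lambda^{o(1)}$. With general CSI it is at most $Cr^{-1}(\lambda^2B)^{1/3}\log^3\lambda$.*

*Proof:* If all links sustain rate $\rho$, Fano's inequality applied to the rightward links gives $\liminf_T\mathcal I_T\ge\lambda r\rho/8$. Theorem 1 then yields both upper bounds.

For the lower bound, use the frames constructed for (9) in Appendix F, with $\xi=1$ and $b=\lceil\lambda\rceil$. They last $b\sqrt{n/B}\,\lambda^{o(1)}$ slots. With independent uniform payloads, each link sees a memoryless channel from frame to frame. By Fano's inequality, its mutual information is at least $b/2$. Independent random outer codes complete the proof. ∎

## IV. Discussion

*Comparison with ALOHA.* In [2], a link with access probability $p$ and success probability $\mu$ is active with probability $a=p\xi/(\xi+(1-\xi)p\mu)$. Its mean-field AoI, $1/\xi+1/(p\mu)-1$, equals $1/(a\mu)$. The fixed-point equation of [2] gives $\mathbb E\mu\le\exp(-c_\theta n\,\mathbb Ea)$, where $c_\theta>0$ depends on $\alpha$ and the decoding threshold. Since $a$ is nonincreasing in $\mu$,
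$$\mathbb E\frac1{a\mu}\ge\frac1{\mathbb E[a\mu]}\ge\frac1{\mathbb Ea\,\mathbb E\mu}\ge e\,c_\theta\, n.$$
That expression is therefore at least linear in $n$ for all $p$ and $\xi$. For fixed $r,b,\xi$ and $B=\lambda^\beta$ with $0\le\beta<1/3$, Theorem 3 shows that the optimal exponent is $(1-\beta)/2$.

*The cost of freshness.* Where (11) holds and the term $1/\xi$ is not dominant, dividing the AoI by $\lambda^\epsilon$ takes $\lambda^{2\epsilon+o(1)}$ times as much slotwise CSI. No choice of quantizer or cooperation scheme improves this exchange rate. For fixed $r$, Corollary 1 also shows that throughput $\lambda^{1-o(1)}$ requires $\lambda^{2-o(1)}$ bits of CSI per slot, in any form. Thus the channel knowledge used by hierarchical cooperation cannot be compressed by a polynomial factor.

*What is not settled.* The bounds do not match when both $B>n^{1/3}$ and $b<\sqrt{nB}$. For general CSI we do not determine the exact exponent, and we do not claim that (10) extends to it. The results concern a finite window and a fixed number of channel uses per fading block. Because of the logarithmic factors, they are scaling laws and give no numerical predictions at moderate density.

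## V. Conclusion

We have bounded the AoI of a dense Poisson bipolar network over all communication schemes, in terms of the amount of channel knowledge available. With slotwise CSI, the part of the age caused by interference can fall no faster than the inverse square root of the CSI rate, up to logarithms. Cooperative reception attains this law for moderate CSI rates, and for all rates up to $\lambda r^2$ bits per link when packets are long. The same law gives the capacity exponent between multihop relaying and hierarchical cooperation.

## Appendix

### A. Proof of Lemma 2

Let $h=\lceil1/(2\xi)\rceil$ and $t\ge h$. With probability $(1-\xi)^{h-1}\ge1/2$, source $i$ generates nothing in the last $h-1$ slots up to $t$. A correct output then has age at least $h$. Hence $\mathbb E\Delta_i(t)\ge(1/2-1/8)h$, which proves the first claim.

Put $D=\lceil256\bar\Delta\rceil\le257\bar\Delta$. Call $(i,t)$ *timely* if $\mathbb P(\Delta_i(t)>D)\le1/8$. For large $T$ we have $\sum_{i}\sum_{t\le T}\mathbb E\Delta_i(t)\le4\lambda T\bar\Delta$. By Markov's inequality, at most $32\lambda T\bar\Delta/D\le\lambda T/8$ pairs are not timely.

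So for large $T$, at least $\lambda T/9$ timely pairs have $i$ rightward and $D\le t\le T$. Some residue class of $t$ modulo $D$ contains a set $\mathcal P$ of at least $\lambda T/(9D)$ of them.

For $(i,t)\in\mathcal P$, let $V_{i,t}=(W_{i,s})_{t-D<s\le t}$. These vectors are independent. The event
$$\{G_i(t)>t-D,\ \hat W_i(t)=W_{i,G_i(t)}\}$$
has probability at least $3/4$. Its probability would be at most $2^{-b}$ if the output were independent of $V_{i,t}$. By data processing,
$$I\big(V_{i,t};G_i(t),\hat W_i(t)\big)\ge d_2(3/4\,\|\,2^{-b})\ge b/6,$$
where $d_2$ is the binary divergence. For $b=1$ the divergence exceeds $0.18$, and for $b\ge2$ it exceeds $3b/4-1$.

The outputs in $\mathcal R$ are functions of $(Y_{\mathcal R}^T,S^T,\Omega)$, and $\Omega$ is independent of the payloads. Mutual information is superadditive over independent inputs. Hence $I_T(z)$ is at least $b/6$ times the number of $(i,t)\in\mathcal P$ for which $(u_i,v_i)$ is crossing. A rightward link is crossing for a set of $z$ of length at least $r/2$. Therefore $\mathcal I_T\ge\lambda rb/(108D)$. ∎

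### B. Proof of Lemma 3

For a node $u$ and a level-$j$ group, stack the inputs of $u$ in that group into a vector $x\in\mathbb C^{k_jL}$. Let $M_{u,j}$ be the block-diagonal matrix with one block $xx^*$ for each level-$j$ group. Given $\mathbf x$, the outputs $\mathbf y_v\in\mathbb C^{kL}$, $v\in\mathcal R$, are independent circular Gaussian vectors with covariances
$$\Sigma_v(\mathbf x)=\sigma^2I+\sum_{u\in\mathcal L}\ell_{vu}M_{u,j(u,v)},\tag{13}$$
where $j(u,v)$ is the level of the pair. We show that a short summary of $\mathbf x$ nearly determines all these matrices.

Identify the plane with $\mathbb C$. Let $(u,v)$ have level $j$, and let $Q$ be the level-$j$ square of $u$, with center $o$. Put $\hat u=(u-o)/s_j$ and $\hat v=(v-o)/s_j$. Then $|\hat u|\le1/\sqrt2$ and $|\hat v|\ge3/2$, so $|\hat u/\hat v|\le\sqrt2/3<1/2$.

Write $(1-w)^{-\alpha/2}=\sum_a\gamma_aw^a$. The $\gamma_a$ are positive and grow polynomially, and
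$$\ell_{vu}=|v-o|^{-\alpha}\sum_{a,a'\ge0}\gamma_a\gamma_{a'}(\hat u/\hat v)^a\,\overline{(\hat u/\hat v)}^{\,a'}.\tag{14}$$
We have $|v-o|^{-\alpha}\le C\lambda^{2\alpha}$. Keeping only the terms with $a,a'<\nu$ therefore changes (14) by at most $C\lambda^{2\alpha}2^{-\nu}$. Moreover, $\sum_{a,a'}\gamma_a\gamma_{a'}|\hat v|^{-a-a'}\le3^\alpha$.

The *summary* of $\mathbf x$ lists the following quantities, with real and imaginary parts rounded to multiples of $2^{-\nu}$:

- all inputs of the nodes in $\mathcal A$;
- for every $j$, every square $Q$ counted by $N_j(z)$, and all $a,a'<\nu$, the diagonal blocks of
$$\sum_{u\in Q\cap(\mathcal L\setminus\mathcal A)}\hat u^a\,\overline{\hat u}^{\,a'}M_{u,j}.\tag{15}$$

For a fixed $v$, the set $\mathcal L\setminus\mathcal A$ splits into at most $4\lambda$ nonempty sets $Q\cap(\mathcal L\setminus\mathcal A)$, where $Q$ is a level-$j$ square on which $j(u,v)=j$. Each such $Q$ is counted by $N_j(z)$. After (14) is truncated, its contribution to (13) is a linear combination of the matrices (15). The coefficients do not depend on $\mathbf x$, and their absolute values sum to at most $C\lambda^{2\alpha}$. For $u\in\mathcal A$ we use $\ell_{vu}\le\lambda^{2\alpha}$ directly.

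It follows that if $\mathbf x$ and $\mathbf x'$ have the same summary, each entry of $\Sigma_v(\mathbf x)-\Sigma_v(\mathbf x')$ is at most $C\lambda^{2\alpha+1}2^{-\nu}$ in modulus. The matrices have order $kL\le2L\lambda$. With $\nu=\lceil(2\alpha+6)\log\lambda\rceil$ and $\varepsilon=\lambda^{-3}$, we obtain
$$\|\Sigma_v(\mathbf x)-\Sigma_v(\mathbf x')\|\le\varepsilon\sigma^2\quad\text{for all }v.$$

A summary has $kL|\mathcal A|+\nu^2L^2k\sum_jN_j(z)k_j$ complex entries. Each has modulus $O(\lambda)$ and takes $O(\log\lambda)$ bits. So there are at most $2^{\Lambda-1}$ summaries, with $\Lambda$ as in (4).

Choose a representative $\mathbf x'$ of each summary that occurs, and put $\Gamma_v=\Sigma_v(\mathbf x')+\varepsilon\sigma^2I$. For every $\mathbf x$ with that summary,
$$\Sigma_v(\mathbf x)\preceq\Gamma_v\preceq(1+2\varepsilon)\Sigma_v(\mathbf x).$$
The ratio of $f(\cdot|\mathbf x)$ to the product Gaussian density with covariances $\Gamma_v$ is thus everywhere at most
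$$\prod_v\frac{\det\Gamma_v}{\det\Sigma_v(\mathbf x)}\le(1+2\varepsilon)^{8L\lambda^2}\le2.$$
Take $\psi$ to be the uniform mixture of these Gaussian densities over the summaries. ∎

### C. Proof of Lemma 4

*1) Reduction to one slot:* Let $\tilde Y(t)$ be $Y_{\mathcal R}(t)$ minus the contribution of the transmitters in $\mathcal R$. Put
$$\Xi=(W_{\mathcal R},S^T,H_{\mathcal R}^T),\qquad U_t=(S_t,H_{\mathcal R}(t)).$$
The payloads $W_{\mathcal L}$ are independent of $\Xi$, and $(\Xi,Y_{\mathcal R}^{t-1})$ determines the subtracted contribution. Hence
$$I_T(z)=\sum_tI\big(W_{\mathcal L};\tilde Y(t)\mid\Xi,Y_{\mathcal R}^{t-1}\big).$$

Let $A_t=(W_{\mathcal L},\Xi,H^{t-1},Z^{t-1})$. It determines $Y_{\mathcal R}^{t-1}$ and $X_{\mathcal L}(t)$. Because the CSI is slotwise, $A_t$ is independent of $(H(t),Z(t))$ given $U_t$. The $t$-th term is therefore at most
$$I(A_t;\tilde Y(t)\mid U_t)=I(X_{\mathcal L}(t);\tilde Y(t)\mid U_t).$$
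We now drop $t$ and write this as $I(X;\tilde Y|U)$. Note that $X$ is independent of the fading and the noise given $U$.

*2) A tree of copies:* Let $H^{(j)}$ collect the coefficients of the crossing pairs of level $j$. We construct $k$ copies of the slot as follows.

- Draw $U$ once.
- For $j=1,\dots,J$, attach a version of $H^{(j)}$ to each level-$j$ group. Draw it from the conditional law of $H^{(j)}$ given $U$ and the versions of $H^{(1)},\dots,H^{(j-1)}$ attached to the enclosing groups. Different groups draw conditionally independently.
- Give each copy fresh noise, and an input drawn from the law of $X$ given $U$, conditionally independently of everything else.

Let $\mathbf H,\mathbf X,\mathbf Y$ collect all versions, inputs and outputs. Together with $U$, each copy has the law of $(U,X,\tilde Y)$. The inputs are independent given $U$, so
$$k\,I(X;\tilde Y|U)\le I(\mathbf X;\mathbf Y|U)\le\mathbb E\,D(P_{\mathbf Y|\mathbf X,U}\,\|\,\psi).$$
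By Lemma 3, the right side is at most $\mathbb E\,D(P_{\mathbf Y|\mathbf X,U}\,\|\,f(\cdot|\mathbf X))+\Lambda$.

Let $\mathcal G$ be the law under which all entries of $\mathbf H$ are independent $\mathcal{CN}(0,1)$. Replacing $P_{\mathbf H|U}$ by $\mathcal G$ turns our experiment into the reference channel. Data processing and the chain rule give
$$\mathbb E\,D(P_{\mathbf Y|\mathbf X,U}\,\|\,f(\cdot|\mathbf X))\le\mathbb E\,D(P_{\mathbf H|U}\,\|\,\mathcal G)=\sum_j\frac k{k_j}\,\rho_j,$$
where $\rho_j=I(H^{(j)};U,H^{(1)},\dots,H^{(j-1)})$. Thus
$$I(X;\tilde Y|U)\le\sum_j\frac{\rho_j}{k_j}+\frac\Lambda k.$$

*3) The cost of one level:* The collection $H_{\mathcal F_j(z)}$ contains $H_{\mathcal R}$ and $H^{(1)},\dots,H^{(j-1)}$, and it is independent of $H^{(j)}$. Hence
$$\rho_j\le I(H^{(j)};S,H_{\mathcal F_j(z)})=I(H^{(j)};S\mid H_{\mathcal F_j(z)}).$$
Both ends of a crossing pair of level $j$ have abscissa greater than $z-4s_j$. So $\mathcal F_j(z-4s_j)$ contains these pairs as well as $\mathcal F_j(z)$. The chain rule gives $\rho_j\le\varphi_{t,j}(z-4s_j)-\varphi_{t,j}(z)$. Summing over $t$ proves (5). ∎

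### D. Proof of Theorem 1

We fix the value of $\Omega$. The bounds (17) and (19) below are affine in $I(S^T;H^T)$, so they can then be averaged over $\Omega$. Neither they nor Lemma 4 use the times at which the sources learn their payloads.

There are at most $\min\{4^j,4\lambda\}$ occupied level-$j$ squares. Each is counted by $N_j(z)$ only for $z$ in an interval of length $5s_j$. Hence
$$\int N_j(z)\,dz\le5s_j\min\{4^j,4\lambda\}.\tag{16}$$

*1) Slotwise CSI:* Put $R=\lambda B$, so that $\lambda\le R\le\lambda^2$. Choose $K$ with $\sqrt R\le2^K<2\sqrt R$, and set $k_j=\max\{2^{K-j},1\}$. Considering $j\le K$ and $j>K$ separately gives
$$\frac{s_j}{k_j}\le\frac4{\sqrt R},\qquad s_jk_j\min\{4^j,4\lambda\}\le16\sqrt R.$$
Since $\varphi_{t,j}$ is monotone,
$$\int_{\mathbb R}\big[\varphi_{t,j}(z-4s_j)-\varphi_{t,j}(z)\big]dz\le4s_j\,I(S_t;H(t)).$$
For slotwise CSI, $\sum_tI(S_t;H(t))=I(S^T;H^T)$. Integrating (5) and using (16) yields
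$$\mathcal I_T\le\frac{16J}{\sqrt R}\cdot\frac{I(S^T;H^T)}T+CJ\sqrt R\log^3\lambda.\tag{17}$$
This proves (6).

*2) General CSI:* Let $k$ be the power of two with $(\lambda B^2)^{1/3}\le k<2(\lambda B^2)^{1/3}$. Take $k_j=k$ for all $j$ and put $\eta=\sqrt{k/\lambda}$. Let $\mathcal A$ consist of the nodes of $\mathcal L$ within distance $\eta$ of the cut.

Then $\int|\mathcal A|\,dz\le4\lambda\eta$, and $N_j(z)=0$ unless $4s_j>\eta$. By (16), $\sum_j\int N_j(z)\,dz\le C/\eta$. Therefore
$$\int_{-1}^3\frac\Lambda k\,dz\le C\sqrt{\lambda k}\,\log^3\lambda.\tag{18}$$

Run $k$ copies of the whole scheme for $T$ slots. The copies share $(S^T,H^T)$ and have independent payloads and noise. Let $\mathsf P$ be the resulting law of $(V,\tilde{\mathbf Y}^T)$, where $V=(\mathbf W_{\mathcal L},\mathbf W_{\mathcal R},S^T,H_{\mathcal R}^T)$ and $\tilde Y$ is as in Appendix C. Let $O$ denote all these variables except $\mathbf W_{\mathcal L}$.

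By induction on $t$, $O$ determines $Y_{\mathcal R}^T$ in every copy. The payloads of the copies are independent, so $kI_T(z)\le I(\mathbf W_{\mathcal L};O)$.

Let $\mathsf P'$ be the law obtained when $S^T$ is drawn independently of $H^T$, with the same marginal. By data processing, $D(\mathsf P\|\mathsf P')\le I(S^T;H^T)$.

In this second experiment, condition on $V$ and on all fading and noise before slot $t$. The inputs of slot $t$ are then fixed, and $\tilde{\mathbf Y}(t)$ has density $f(\cdot|\mathbf X_{\mathcal L}(t))\le2^\Lambda\psi$. The same bound holds after averaging over the past given $(V,\tilde{\mathbf Y}^{t-1})$. Consequently $\mathsf P'\le2^{\Lambda T}\mathsf Q$, where $\mathsf Q=\mathsf P'_V\times\psi^{\otimes T}$.

Under $\mathsf Q$, the variables $\mathbf W_{\mathcal L}$ and $O$ are independent. Thus
$$kI_T(z)\le D(\mathsf P\|\mathsf Q)\le I(S^T;H^T)+\Lambda T.$$
Integrating and using (18) gives
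$$\mathcal I_T\le\frac4k\cdot\frac{I(S^T;H^T)}T+C\sqrt{\lambda k}\,\log^3\lambda.\tag{19}$$
Our choice of $k$ now gives (7). ∎

### E. Proof of Lemma 5

We use one channel use per slot. Split the transmitters of each session into two sets of at most $\lceil m/2\rceil$ nodes, which take turns. Each active transmitter sends a bit as $\pm\sqrt P$. Condition on the symbols sent.

The listeners of one session receive $y=\sum_ih_ix_i+\zeta\in\mathbb C^m$, where the sum is over its active transmitters. The columns $h_i$ have independent circular Gaussian entries of variance at least $(2d)^{-\alpha}$.

The vector $\zeta$ contains the noise and the signals of the other sessions. It is independent of the $h_i$ and has independent circular Gaussian entries. A session at lattice offset $w\in\mathbb Z^2\setminus\{0\}$ is at distance at least $2d\|w\|$. Since $\alpha>2$ and $d\le2$, the entries of $\zeta$ have variance at most $Cmd^{-\alpha}$.

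Let $\Pi$ project onto the orthogonal complement of the columns other than $h_i$. It is independent of $h_i$, and its rank $m'$ exceeds $m/2$. Put $\omega_i=\Pi h_i/\|\Pi h_i\|^2$. Then
$$\omega_i^*y=x_i+\omega_i^*\zeta.$$
Given $\Pi$, the variable $(2d)^\alpha\|\Pi h_i\|^2$ stochastically dominates a sum of $m'$ independent unit exponentials. It therefore exceeds $m/4$ with probability at least $1/2$.

Given the columns, $\omega_i^*\zeta$ is a centered Gaussian, and on the preceding event its variance is at most $C$. It follows that
$$\mathbb P\big(\operatorname{sign}(x_i)\operatorname{Re}(\omega_i^*y)>\sqrt P/2\big)\ge\tfrac12+2c.$$

With probability $1-o(1)$, we have $\|\omega_i\|\le\lambda$ and $\max_v|y_v|\le\lambda^{\alpha+2}$. The first bound follows from the same domination. The second follows from $\mathbb E|y_v|^2\le C\lambda^{2\alpha+1}$ and a union bound.

Replace entries beyond these bounds by zero, and round all real and imaginary parts to multiples of $\lambda^{-\alpha-4}$. This defines the weights and the samples. When the bounds hold, rounding changes the inner product by $O(1/\lambda)$. For large $C_0$, every sample and every exact partial sum fits in a word.

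The sign of the real part of the rounded inner product is thus correct with probability at least $1/2+c$. Repeat each bit in $C\log\lambda$ slots and take a majority. The bound holds in every slot conditionally on the past, so the Azuma–Hoeffding inequality gives error probability at most $\lambda^{-10}$. ∎

### F. Proof of Theorem 2

Time is divided into frames of $F$ slots, all with the same deterministic schedule. We will have $F\le\lambda^3$. In each frame, a source sends the newest packet generated in the preceding frame together with its position in that frame, or a flag saying that there was none. This message fits in $b$ words.

*1) Local steps:* Choose one destination in each cell as its *leader*. In a *local step*, every leader sends one word to a prescribed node in its own cell or in a cell sharing a side with it. Apply Lemma 5 with $m=1$ and $d=2/g$, serving the cells in $64$ classes. A single listener can decode alone. So a local step takes $O(\log^2\lambda)$ slots and uses $O(g^2\log\lambda)=O(\lambda)$ report bits per slot.

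*2) Transmission by the sources:* Let $m=q^2$ be the largest power of four not exceeding $\sqrt{nB}/(40\ln\lambda)$. It exists by (3), and $B\le n$ gives $q\le rg$. Divide the grid into *clusters* of $q\times q$ cells.

Color the clusters by their two indices modulo $\lceil8rg/q\rceil$. There are $O(n/(m\log\lambda))$ colors, each with $O(r^{-2})$ clusters. The colors are served in turn.

In each cluster the $m$ leaders listen, while sources whose destinations lie in that cluster transmit, at most one source per destination cell. Lemma 5 applies with $d=2r$. Each cluster needs $O(b\log\lambda)$ sessions to cover all its messages. This phase therefore lasts
$$O\Big(\frac{bn}m\log^2\lambda\Big)=O\Big(b\sqrt{n/B}\,\log^3\lambda\Big)$$
slots. It uses $O(r^{-2}m^2\log\lambda)=O(\lambda B)$ report bits per slot.

Each cluster must now evaluate $O(b\log^3\lambda)$ matrix–vector products, one for each slot in which it listened. Each matrix has at most $m$ rows and is public. Each vector has one entry at every leader. Each entry of the result is needed by the leader of the corresponding destination cell.

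Once this is done, the leaders decode and pass the messages to the destinations in $O(b\log\lambda)$ local steps. We give two ways to evaluate the products.

*3) Evaluation when $B\le n^{1/3}$:* All clusters work in parallel. For one product, shift the samples in both directions along each row of the cluster. After $2q$ local steps, every leader knows all samples of its row.

Each leader then computes, for each of the at most $q$ results needed in its column, the contribution of the samples in its row. These partial sums are pipelined down the column, with each leader adding its own term. The totals are pipelined back. This takes at most $4q$ further local steps.

The total time is $O(bq\log^5\lambda)$. Since $B^3\le n$, we have $q\le(nB)^{1/4}\le\sqrt{n/B}$. Hence $F=O(b\sqrt{n/B}\log^5\lambda)$.

*4) Evaluation when $b\ge\sqrt{nB}$:* The colors are again served in turn. In an *exchange* within a square block of cells, every leader delivers a separate word to every other leader of the block.

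Two exchanges evaluate $m$ products. The first gathers the $s$-th vector at the $s$-th leader, which multiplies it locally. The second distributes the results. Since $b\ge m$, a cluster needs $O((b/m)\log^3\lambda)$ exchanges.

We implement an exchange by the recursion of [9, Sec. IV]. Let $\mu\le m$ be a power of four. Let $E(\mu)$ be the time needed for simultaneous exchanges in all dyadic blocks of $\mu$ cells within the clusters of the current color. Thus $E(1)=0$.

Split each block into $\kappa$ sub-blocks of $\mu'=\mu/\kappa$ cells, where $\kappa$ is a power of four. Words that stay inside a sub-block need one exchange of size $\mu'$. For every ordered pair $(A,A')$ of distinct sub-blocks and every leader $v\in A'$, run a session of size $\mu'$. In it, the leaders of $A$ send their words for $v$, and the leaders of $A'$ listen.

Each block runs at most $\kappa^2\mu'$ such sessions, one after another. We serve the blocks in $16$ classes, so that Lemma 5 applies with $d$ equal to the side of a block. The report has
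$$O\big(r^{-2}(m/\mu)\mu'^2\log\lambda\big)=O(\lambda B)$$
bits per slot.

Afterwards, every listener holds $O(\kappa\log^2\lambda)$ samples for each leader $v$ of its sub-block. That many exchanges of size $\mu'$ bring the samples to $v$, which decodes. Hence
$$\frac{E(\mu)}\mu\le C\log^2\lambda\,\Big(\kappa+\frac{E(\mu')}{\mu'}\Big).$$
Take $\kappa=\min\{\mu,4^{\lceil\sqrt{\log\lambda}\rceil}\}$. The recursion then has $O(\sqrt{\log\lambda})$ levels, so $E(m)\le m\lambda^{o(1)}$. Summing over the exchanges and the colors gives $F\le b\sqrt{n/B}\,\lambda^{o(1)}$.

*5) Budget, reliability and age:* In both versions, $S_t$ is a deterministic function of $H(t)$ with at most $C\lambda B$ bits. The CSI is thus slotwise. Adding idle slots with empty reports enforces (2) and multiplies $F$ by a constant. By (3), $F\le\lambda^3$, as assumed.

Say that a frame *fails* if some majority decision of Lemma 5, computed from the true samples, differs from the bit sent. This has probability at most $4\lambda F\lambda^{-10}\le4\lambda^{-6}$. If a frame does not fail, induction over its operations shows that all messages are delivered correctly.

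After each frame, a destination replaces its output if it has decoded a packet with a valid position. Fix a link, and call a frame *good* if it carries a packet of that link and does not fail. Apart from the first frame, which carries no packet, frames are independent and identically distributed.

Let $\pi=1-(1-\xi)^F$. Then $\pi\ge1/\lambda$ and $1/\pi\le1+1/(\xi F)$. A frame is good with probability at least $\pi-4\lambda^{-6}\ge\pi/2$.

From any slot, look back over the completed frames until reaching a good frame or the start of operation. Let $M$ be the number of frames examined, so that $\mathbb EM\le2/\pi$. Later frames can only produce later time stamps. The age is therefore at most $(M+2)F$, and its mean is at most $4F+2/\xi$.

The output can be incorrect only if one of the examined frames fails. Whether a frame is examined depends only on later frames. The error probability is thus at most $4\lambda^{-6}\,\mathbb EM\le8\lambda^{-5}$. Substituting the two bounds on $F$ proves (8) and (9). ∎
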